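\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rdp}[2]{D_\alpha\bigl(#1\,\Vert\,#2\bigr)}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Online Unlearning, One Deletion at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Sch\"olkopf and Sanyal showed that a contractive online learner can honour deletion requests by adding one Gaussian vector per request. Their proof uses shifted R\'enyi divergences and privacy amplification by iteration. We give a short elementary proof of the same guarantee, with the same noise and for every deletion schedule. We remove the deleted points in the order in which they \emph{arrived}, and cancel each removal exactly by changing the one noise vector that belongs to it. The total cost of these changes is found by completing a square in a single Gaussian integral.
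\end{abstract}

\section{Introduction}\label{sec:intro}

Machine unlearning asks that a model, once told to forget a training point, be hard to distinguish from a model that never saw it. Hu, Sch\"olkopf and Sanyal~\cite{hss} posed this problem for online learners, whose deletion requests come between updates. Their main unlearning result~\cite[Theorem~1]{hss} says that for contractive updates it is enough to add noise at each request. With one request this is immediate: the deleted point moves the output by a bounded amount, and the noise hides the move. With several requests, earlier noise has passed through nonlinear updates, and many points may be awaiting deletion at once.

The proof in~\cite{hss} handles this by extending privacy amplification by iteration~\cite{fmtt}, which follows a combination of R\'enyi divergence and $\infty$-Wasserstein distance from round to round. That technique has been recast in terms of explicit couplings~\cite{bbgg}, shifted composition~\cite{ac} and shifted interpolation~\cite{bsa}. The last is the simplest earlier route to the theorem that we know, and it underlies recent work on sequential unlearning~\cite{bac}. Each of these arguments keeps track of the distance that remains between two processes and decides how much of it to pay off at each step.

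In this work, we show that the theorem needs no such accounting. We use \emph{randomness alignment}~\cite{zk,dwzk}: we map the noise of the actual run to noise under which retraining gives identical outputs. The corresponding idea for diffusions is coupling by change of measure~\cite{atw}. What we add is a construction of this map from the one-deletion estimate alone. The proof has two steps:
\begin{itemize}
\item \textbf{Alignment } Taken in order of arrival, each deletion is a one-deletion problem, and a bounded change to its own noise vector cancels it (Lemma~\ref{lem:one}). This step is deterministic.
\item \textbf{Cost } Each change depends only on earlier noise, so one Gaussian integral bounds the cost of all of them (Lemma~\ref{lem:gauss}). This is the known adaptive composition bound for Gaussian mechanisms~\cite{mironov,fz}, and we prove it directly.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:passive} states the theorem and outlines the argument, and Section~\ref{sec:discussion} compares it with earlier proofs. The complete proof is Appendix~\ref{app:proof}. The regret bounds and the active unlearner of~\cite{hss} are separate results, which we do not revisit.

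\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Preliminaries}

\noindent\textbf{R\'enyi divergence } All norms are Euclidean. For $\alpha>0$, $\alpha\neq1$, and random variables $P,Q$ with densities $p,q$ relative to a common measure, $\rdp{P}{Q}=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. The only general property we use is post-processing~\cite{veh}: for every measurable map $F$,
\begin{equation}\label{eq:dpi}
\rdp{F(P)}{F(Q)}\le\rdp{P}{Q}.
\end{equation}
We need it only for positive densities. There it is Jensen's inequality, since applying $F$ replaces the likelihood ratio $p/q$ by its conditional expectation given $F$ under $q$.

\subsection{Online Learning-Unlearning}

\noindent\textbf{Deletion requests } A learner receives cost functions $f_1,\dots,f_T$ and outputs $z_1,\dots,z_T\in\bR^d$. At times $\tau[1]<\dots<\tau[k]$ it is asked to delete the costs with distinct indices $u[1],\dots,u[k]$, where $u[j]\le\tau[j]$. The indices may come in any order. Costs and requests are fixed in advance, and we put $\tau[k+1]=T+1$.

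\smallskip
\noindent\textbf{Certified OLU } The $i$-th \emph{retrained run} skips the updates in rounds $u[1],\dots,u[i]$. The schedule is public, so this run adds noise at the same times and with the same scales as the \emph{actual run}, which skips nothing.

\begin{defn}[\cite{hss}]\label{defn:olu}
An algorithm is an $(\alpha,\varepsilon)$-online learner-unlearner (OLU) if, for every $i\in[k]$, its actual run $(z_t)$ and its $i$-th retrained run $(z'_t)$ satisfy
\[
\rdp{(z_t)_{\tau[i]\le t<\tau[i+1]}}{(z'_t)_{\tau[i]\le t<\tau[i+1]}}\le\varepsilon .
\]
\end{defn}
In~\cite{hss} this is required for $i<k$; we include the last interval as well.

\section{Passive Unlearning}\label{sec:passive}

\noindent\textbf{Passive OLU } Algorithm~1 of~\cite{hss} takes a base learner with updates $g_t$, a fixed initial point $z_1$, and parameters $\varepsilon>0$, $\omega>1$, $\gamma$ and $\Delta_{1:T}$. In round $t\ge2$ it sets $z_t=g_t(f_{1:t},z_{1:t-1})$, or $z_t=z_{t-1}$ if the round is skipped. If $t=\tau[j]$, it then adds to $z_t$ an independent vector
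\begin{equation}\label{eq:noise}
\xi_j\sim\cN(0,\sigma_j^2I_d),\qquad
\sigma_j=\frac{\gamma^{\tau[j]-u[j]}\Delta_{u[j]}}{b_j},\qquad
b_j=\sqrt{\frac{2(\omega-1)\varepsilon}{\omega j^\omega}} .
\end{equation}

\subsection{Unlearning guarantee}

The hypotheses are the three conditions of~\cite{hss}. For all costs and states,
\begin{alignat}{2}
&\textbf{Markovian output:}&\quad& g_t(f_{1:t},z_{1:t-1})=g_t(f_t,z_{t-1}),\tag{C1}\label{c1}\\
&\textbf{Contraction:}&& \norm{g_t(f,z)-g_t(f,z')}\le\gamma\norm{z-z'},\tag{C2}\label{c2}\\
&\textbf{Sensitivity:}&& \norm{g_t(f,z)-z}\le\Delta_t.\tag{C3}\label{c3}
\end{alignat}
As in the original proof, the states include the noisy iterates to which the algorithm applies $g_t$. Appendix~\ref{app:domain} explains why this reading is needed, and covers updates that are given only on a constraint set.

\begin{thm}[{\cite[Theorem~1]{hss}}]\label{thm:main}
Suppose that every $g_t$ satisfies \eqref{c1}--\eqref{c3}, with $\gamma\in(0,1]$ and $\Delta_t<\infty$. Then the passive OLU is an $(\alpha,\alpha\varepsilon)$-OLU for every $\alpha>0$, $\alpha\ne1$.
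\end{thm}

\paragraph{Proof Sketch.}
Fix the noise, start from the actual run, and go through the deleted rounds from earliest to latest. Skipping round $u[j]$ moves the state at time $\tau[j]$ by at most $\gamma^{\tau[j]-u[j]}\Delta_{u[j]}=b_j\sigma_j$. Change $\xi_j$ to put that state back. All outputs from time $\tau[j]$ on are then what they were before. At the end we have a retrained run with the actual outputs from time $\tau[i]$ on. Each $\xi_j$ has moved once, by at most $b_j\sigma_j$, and by an amount that depends only on earlier noise. This costs at most $\frac\alpha2\sum_jb_j^2\le\alpha\varepsilon$. Appendix~\ref{app:proof} gives the details.\hfill$\square$

\medskip
The order of removal matters. A skipped round does not contract. If we removed points in the order of the requests, a round skipped earlier could lie between $u[j]$ and $\tau[j]$, and a factor $\gamma$ would be lost. In order of arrival, every round after $u[j]$ is still present when $u[j]$ is removed, however the requests overlap.

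\section{Discussion and Open Problems}\label{sec:discussion}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{P{2.3cm}P{3.7cm}P{3.2cm}P{4.6cm}}
\toprule
\textbf{Proof}&\textbf{Auxiliary object}&\textbf{Parameters to choose}&\textbf{Probabilistic steps besides post-processing}\\
\midrule
Shifted divergence \cite{hss,fmtt}&Infimum of $D_\alpha$ over a Wasserstein ball&Shifts, keeping a running balance nonnegative&Shift-reduction lemma, contraction lemma, Gaussian formula, induction over rounds\\
Shifted interpolation \cite{ac,bsa}&Process that mixes the two update rules&Mixing weights, matched to a distance recursion&Shifted composition lemma, Gaussian formula, induction over rounds\\
This paper&The same algorithm with some rounds skipped&None&One Gaussian integral\\
\bottomrule
\end{tabular}
\caption{\small Ingredients of three proofs of Theorem~\ref{thm:main}. The second row describes the general method applied to this theorem.}
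\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} compares the three arguments. The earlier ones pool the effects of all pending deletions into one distance, and must then divide that distance among the noise vectors. We only ever compare two runs that differ in one cost, so there is nothing to divide.

The shorter argument loses nothing. It gives the bound $\alpha B/2$ with $B=\sum_{j\le i}b_j^2$, and this bound is attained. Take $d=\gamma=1$, $g_t(f,z)=z+\Delta_t$, $u[j]\ge2$ and $\Delta_{u[j]}=b_j^2$. At time $\tau[i]$ the two runs are Gaussian with variance $B$, and their means differ by $B$.

The earlier methods are more flexible in one respect: they can spread the effect of a single point over many noise vectors. Theorem~\ref{thm:main} does not need this, but it is how~\cite{bac} reuses past noise. We leave open whether the present construction extends to such reuse and stays as short.

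\appendix
\section{Omitted Proofs for Section~\ref{sec:passive}}

\subsection{Unlearning guarantee of the passive OLU}\label{app:proof}

Fix $i\in[k]$, and write the noise as $\xi_j=\sigma_jx_j$ with $x=(x_1,\dots,x_i)\in(\bR^d)^i$. For $J\subseteq[i]$, let $z^J_t(x)$ be the run with this noise that skips the rounds $u[l]$, $l\in J$, and let
\[
F_J(x)=\bigl(z^J_t(x)\bigr)_{\tau[i]\le t<\tau[i+1]} .
\]
Definition~\ref{defn:olu} compares $F_\emptyset(X)$ with $F_{[i]}(X)$, where $X$ is standard Gaussian in $(\bR^d)^i$.

Call a map $S(x)=x+w(x)$ of $(\bR^d)^i$ \emph{triangular} if each block $w_j(x)$ is a Borel function of $x_1,\dots,x_{j-1}$ alone. A composition of triangular maps is triangular, because the first $j-1$ blocks of $S(x)$ depend only on the first $j-1$ blocks of $x$.

\begin{lem}[One deletion]\label{lem:one}
Let $j\in[i]$ and suppose $u[l]<u[j]$ for all $l\in J$. Then $F_J=F_{J\cup\{j\}}\circ S_j$ for a triangular map $S_j$ that moves only block $j$, and moves it by at most $b_j$.
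\end{lem}

\begin{lem}[Cost of a triangular map]\label{lem:gauss}
If $S$ is triangular and $\norm{S(x)-x}^2\le B$ for all $x$, then $\rdp{S(X)}{X}\le\alpha B/2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Starting from $J=\emptyset$, add the elements $j\in[i]$ to $J$ in increasing order of $u[j]$, applying Lemma~\ref{lem:one} each time. This gives $F_\emptyset=F_{[i]}\circ S$, where $S$ is the triangular map that applies the $S_j$ in that order. Block $j$ is moved only by $S_j$, so
\[
\norm{S(x)-x}^2\le\sum_{j\le i}b_j^2\le\frac{2(\omega-1)\varepsilon}{\omega}\Bigl(1+\int_1^\infty s^{-\omega}\,ds\Bigr)=2\varepsilon .
\]
By \eqref{eq:dpi} and Lemma~\ref{lem:gauss},
\[
\rdp{F_\emptyset(X)}{F_{[i]}(X)}=\rdp{F_{[i]}(S(X))}{F_{[i]}(X)}\le\rdp{S(X)}{X}\le\alpha\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $J'=J\cup\{j\}$, $u=u[j]$ and $\tau=\tau[j]$. Round $1$ makes no update, so if $u=1$ the identity map will do. Otherwise the runs $z^J(x)$ and $z^{J'}(x)$ agree before round $u$, and in round $u$ they differ by at most $\Delta_u$, by \eqref{c3}. Neither skips a later round and both add the same noise, so \eqref{c2} and \eqref{eq:noise} give
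\begin{equation}\label{eq:gap}
\norm{z^J_\tau(x)-z^{J'}_\tau(x)}\le\gamma^{\tau-u}\Delta_u=\sigma_jb_j .
\end{equation}
Write $z^J_\tau(x)-z^{J'}_\tau(x)=\sigma_jv(x)$ with $\norm{v(x)}\le b_j$, taking $v=0$ if $\sigma_j=0$. The term $\sigma_jx_j$ cancels in this difference, and later blocks have not yet been used. Hence $v$ is a continuous function of $x_1,\dots,x_{j-1}$.

Let $S_j$ add $v(x)$ to block $j$. Then $z^{J'}_\tau(S_j(x))=z^{J'}_\tau(x)+\sigma_jv(x)=z^J_\tau(x)$. After round $\tau$, the runs $z^{J'}(S_j(x))$ and $z^J(x)$ use the same costs and the same noise, so they remain equal by \eqref{c1}. Since $\tau\le\tau[i]$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
A triangular map has a Borel inverse: solve for $x_1,x_2,\dots$ in turn. It also preserves Lebesgue measure: integrate over $x_i,x_{i-1},\dots$ in turn, and each step is a translation. So if $\varphi$ is the density of $X$, then $S(X)$ has density $\varphi\circ S^{-1}$. Write $w=S(x)-x$. Substituting $y=S(x)$ and completing the square,
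\[
\alpha\norm{x}^2+(1-\alpha)\norm{x+w}^2=\norm{x+(1-\alpha)w}^2-\alpha(\alpha-1)\norm{w}^2,
\]
we obtain
\[
\int\varphi(S^{-1}(y))^\alpha\varphi(y)^{1-\alpha}\,dy
=\int\varphi(x)^\alpha\varphi(x+w)^{1-\alpha}\,dx
=\int e^{\alpha(\alpha-1)\norm{w}^2/2}\,\varphi\bigl(x+(1-\alpha)w\bigr)\,dx .
\]
The map $x\mapsto x+(1-\alpha)w$ is also triangular, so $\varphi(x+(1-\alpha)w)$ integrates to $1$. The last integral therefore lies between $1$ and $e^{\alpha(\alpha-1)B/2}$. Taking logarithms and dividing by $\alpha-1$ gives the claim, for either sign of $\alpha-1$.
\end{proof}

\subsection{Constrained learners}\label{app:domain}

In~\cite{hss}, conditions \eqref{c2} and \eqref{c3} are written for points of a convex set $\cK$. The proof there applies them to the noisy iterates, which can leave $\cK$.

If the conditions are known only on a closed convex $\cK$, begin every round, skipped or not, by projecting the state onto $\cK$. Theorem~\ref{thm:main} then holds with the same proof, since \eqref{eq:gap} follows from
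\[
\norm{g_t(f,\Pi_\cK z)-\Pi_\cK z}\le\Delta_t,\qquad
\norm{g_t(f,\Pi_\cK z)-g_t(f,\Pi_\cK z')}\le\gamma\norm{z-z'}\qquad(z,z'\in\bR^d).
\]

With neither this projection nor the conditions at the noisy iterates, the statement is false. Take $\cK=[-1,1]$ and $g_t(f,z)=\Pi_\cK z$, which is projected gradient descent on constant costs. On $\cK$ the conditions hold with $\gamma=1$, $\Delta_2=1$ and $\Delta_t=0$ for $t\ne2$. Let $u[j]=\tau[j]=j+1$ for $j=1,2,3$, so that $\sigma_1>0=\sigma_2$. The actual output $z_3=\Pi_\cK(z_1+\xi_1)$ has atoms at $\pm1$, while the second retrained run outputs the Gaussian $z_1+\xi_1$. Their divergence is infinite for every $\alpha>1$.

\end{document}
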